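\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cin}{c_{\mathrm{in}}}

\title{\bf Posterior contraction under hidden confounding:\\ a midpoint proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling heterogeneous datasets makes it possible to learn regression effects despite hidden confounders. Garc\'ia Meixide and R\'ios Insua quantify this gain through a posterior contraction theorem. Results of this kind are usually derived from tests or from uniform control of the likelihood. We give a one-page proof that needs neither: comparing each parameter value with the point halfway to the truth bounds the expected posterior density, which we then integrate. The bound holds in finite samples, retains the original curvature constant and gives the parametric rate without a logarithmic factor. The exponentially small exceptional probability in the printed theorem is false. We show that its correct order is polynomial, which our proof attains.
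\end{abstract}

\section{Introduction}

Data from several sources are increasingly used to predict outcomes in a population where no responses have been observed. Under hidden confounding the sources play two roles: their heterogeneity identifies the causal coefficients, and their pooled size determines the precision. \citet{gr}, henceforth GR, build a Bayesian model on this idea. Their main theoretical result, Theorem~2, says that with $E$ environments of $n$ observations each, the posterior contracts at the parametric rate in $N=nE$, with an exponent governed by the diversity of the environments.\footnote{Numbering refers to the version of GR whose Section 2.2 contains Assumptions 1--5 and Theorems 1--3.} This paper is concerned with proving that result as directly as possible.

Most contraction proofs control many parameter values at once. The \emph{testing} approach constructs tests against the complement of a ball \citep{ggv}, while \citet{ih} combine moment and continuity bounds for the likelihood ratio process. \emph{Laplace-type} arguments work on an event where the log-likelihood is uniformly well behaved; see \citet{miller}. They are the shortest earlier route we know for this model, where a finite sample bound calls for deviation inequalities for the score and the Gram matrix. GR appeal to a uniform law of large numbers on compact sets. However, they then let the compact set grow and the tolerance shrink with $N$, and both steps need further estimates.

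A much easier proof is available when the likelihood ratio $L$ is raised to a power below one \citep{wh,sm}. One bounds the expectation of that power at each parameter value and applies Fubini's theorem. For the ordinary posterior this computation yields nothing, because $\E L=1$.

We recover a proof by Fubini's theorem for the ordinary posterior. Let $u$ denote the displacement from the truth. When estimating the posterior density at $u$, we bound the normalizing constant from below by integrating near $u/2$, instead of near the truth. The density is then controlled by $L(u)/L(u/2)$, whose expectation is a scalar Gaussian integral and is already small. No tests, coverings, laws of large numbers or matrix deviation bounds are involved, and no event has to be discarded.

One part of the printed theorem cannot be proved by any method. GR claim that their bound at radius $M\sqrt{\log N/N}$ fails with probability at most $c_1e^{-c_2N}$, although their proof only concludes that this probability vanishes. Theorem~\ref{thm:lower} below shows that the claim is false. Theorem~\ref{thm:rate} proves their posterior bound, for every $M>0$, with a polynomially small exceptional probability, which is the best possible order. It also strengthens the conclusion reached in their proof.

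In related work, the closest idea is that of \citet{hr}, who use the midpoint to find the asymptotics of the expected posterior density at one fixed false value in a one-parameter exponential family. Our contribution is to turn this comparison into a finite sample inequality that holds at every parameter value, and can therefore be integrated. Cancelling the noise in the normalizing constant by symmetry is taken from \citet{csv}. \citet{hrs} showed by a change of measure that expected posterior tails cannot decay arbitrarily fast, and Theorem~\ref{thm:lower} is an instance of that phenomenon. Finally, \citet{zsz} obtain rates in the pooled sample size for a different multi-environment model.

\section{Method}

We first restate the model. Index the $N=nE$ independent observations by $i$, and let $e(i)$ be the environment of the $i$th one. For $e=e(i)$,
\begin{equation}\label{eq:model}
X_i\sim\mathcal N_p(\mu_e,\Sigma_e),\qquad
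Y_i\mid X_i\sim\mathcal N\bigl(\alpha+\gamma^\top X_i+K^\top(X_i-\mu_e),\,\sigma^2\bigr),
\end{equation}
with $\Sigma_e$ positive definite. Interest lies in $w=(\alpha,\gamma,K)\in\R^d$, where $d=2p+1$. As in the posterior formula on which GR base their proofs, the nuisances $\vartheta_e=(\mu_e,\Sigma_e,\sigma^2)$ are held at their true values. Section~\ref{sec:limits} treats the alternative of integrating them out.

Let $w^\star$ be the true value, $u=w-w^\star$ and $\phi_i=(1,X_i,X_i-\mu_{e(i)})\in\R^d$. Then $Y_i=\phi_i^\top w^\star+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $X=(X_1,\dots,X_N)$. The likelihood ratio of $w$ against $w^\star$ is
\begin{equation}\label{eq:L}
L(u)=e^{s^\top u-q(u)},\qquad
s=\frac1\sigma\sum_{i=1}^N\xi_i\phi_i,\qquad
q(u)=\frac1{2\sigma^2}\sum_{i=1}^N(\phi_i^\top u)^2 .
\end{equation}
If $g$ denotes the prior density of $u$, then under the posterior $\Pi_N$ its density is $g(u)L(u)/Z$, with $Z=\int gL$. The curvature constant of GR is
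\[
\cin=\frac{\lambda_{\min}(S)}{2\sigma^2},\qquad S=\frac1N\sum_{i=1}^N\E\,\phi_i\phi_i^\top ,
\]
so that the Kullback--Leibler divergence $\E q(u)$ is at least $\cin N\|u\|^2$.

\subsection{Asymptotics}

We now give the assumptions and the contraction theorem, followed by its consequences. The proofs are in Supplement A.

\begin{ass}[Ground truth]\label{ass:truth}
The data follow \eqref{eq:model} with $w=w^\star$, and $\E q(u)>0$ for all $u\ne0$. Equivalently, $\cin>0$.
\end{ass}

This pooled condition is the one used in GR's proofs. Their Assumption 1 is worded for each environment separately, a stronger requirement that can never be met: for any $v\in\R^p$, the vector $u=(-\mu_e^\top v,v,-v)$ gives $\phi_i^\top u=0$ throughout environment $e$.

\begin{ass}[Prior]\label{ass:prior}
The probability density $g$ is continuous and positive near $0$. Fix $r_0>0$ such that $0<P_{\min}\le g(u)\le P_{\max}<\infty$ for $\|u\|\le r_0$.
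\end{ass}

\begin{ass}[Uniformity]\label{ass:unif}
There are $c_0>0$ and $m<\infty$ such that $\cin\ge c_0$ and $\E\|\phi_i\|^{2d}\le m$ for all $i$.
\end{ass}

For a fixed collection of environments, Assumption~\ref{ass:unif} follows from Assumption~\ref{ass:truth}. Its only purpose is to keep the constants uniform when $E$ grows. In the next theorem they depend only on $p,\sigma,r_0,P_{\min},P_{\max},c_0,m$ and the chosen $\kappa$, $c_2$ and $M$.

\begin{thm}[Posterior contraction rate]\label{thm:rate}
Suppose that Assumptions \ref{ass:truth}--\ref{ass:unif} hold. For every $\kappa\in(0,1/2)$ there are $C,\rho>0$ such that, for all $n$, $E$ and $0\le r\le\rho$,
\begin{equation}\label{eq:mean}
\E\,\Pi_N\bigl(\|w-w^\star\|>r\bigr)\le C\exp\{-\kappa\,\cin\,nE\,r^2\}.
\end{equation}
In particular, let $M>0$, $r_{n,E}=M\sqrt{\log(nE)/(nE)}$ and $c_2\in(0,1/4)$. There is $c_1$ such that, with probability at least $1-c_1(nE)^{-c_2\cin M^2}$,
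\begin{equation}\label{eq:tail}
\Pi_N\bigl(\|w-w^\star\|>r_{n,E}\bigr)\le\exp\{-c_2\,\cin\,nE\,r_{n,E}^2\}=(nE)^{-c_2\cin M^2}.
\end{equation}
\end{thm}

Keeping $r$ fixed in \eqref{eq:mean} gives posterior consistency, which is Theorem 1 of GR. Taking $r$ to be a large multiple of $(nE\cin)^{-1/2}$ gives
\[
\|w-w^\star\|=O_\Pi\bigl((nE\,\cin)^{-1/2}\bigr),
\]
with no logarithmic loss. The prior has no effect on the exponent.

\begin{remark}
If we only ask for probability tending to one as $N\to\infty$, then \eqref{eq:tail} holds for every $c_2\in(0,1)$. GR's proof ends with this assertion for $c_2=1/2$, up to a constant factor.
\end{remark}

Because \eqref{eq:mean} operates at the scale $N^{-1/2}$, asymptotic normality follows quickly.

\begin{thm}[Bernstein--von Mises]\label{thm:bvm}
Fix the environments, let Assumptions \ref{ass:truth} and \ref{ass:prior} hold, and put $I=S/\sigma^2$ and $\Delta_N=s/\sqrt N$. As $n\to\infty$,
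\[
\bigl\|\Pi_N\bigl(\sqrt N(w-w^\star)\in\cdot\bigr)-\mathcal N(I^{-1}\Delta_N,I^{-1})\bigr\|_{\mathrm{TV}}\xrightarrow{\ \PP\ }0 .
\]
\end{thm}

Theorem 3 of GR is printed with centre $0$. The random centre is necessary, since $\Delta_N$ converges in law to $\mathcal N(0,I)$ and hence does not vanish in probability.

\subsection{The limits of contraction}\label{sec:limits}

Inequality \eqref{eq:tail} is the one asserted by GR, except for the probability with which it holds. The next result shows that this change is forced for every admissible prior.

\begin{thm}[Exceptional probability]\label{thm:lower}
Fix the environments and let Assumptions \ref{ass:truth} and \ref{ass:prior} hold. For every $M>0$ and all large $n$,
\[
\PP\Bigl\{\Pi_N\bigl(\|w-w^\star\|>r_{n,E}\bigr)\ge\tfrac12\Bigr\}\ge\tfrac14\,N^{-32\cin M^2}.
\]
Hence no bound on this posterior mass that tends to zero can hold with probability $1-c_1e^{-c_2N}$, for positive constants $c_1,c_2$ independent of $n$.
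\end{thm}

GR's Assumption 2 also asks that, given $w$, the $\vartheta_e$ have independent prior densities charging every neighbourhood of their true values. Their contraction proof does not use this clause, but one may wish to read the theorem as a statement about the marginal posterior of $w$. In that case the clause is too weak, and it is enough to require of the joint prior what Assumption~\ref{ass:prior} requires of $g$. Supplement B proves both facts, neither of which is needed for Theorem~\ref{thm:rate}.

\begin{thm}[Integrated nuisances]\label{thm:nuis}
Fix the environments and let Assumption \ref{ass:truth} hold. Let $\theta$ collect $w$ and the unknown nuisances, with the noise variance modelled as either common or environment-specific, and let $\widetilde\Pi_N$ be the posterior of $\theta$.
\begin{enumerate}
\item[(i)] If $\theta$ has a proper prior density that is continuous and positive near $\theta^\star$, there are $C,c>0$ such that $\E\,\widetilde\Pi_N(\|w-w^\star\|>r)\le Ce^{-cNr^2}$ for all $n$ and $0\le r\le1$.
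\item[(ii)] There is a prior satisfying GR's Assumption 2 for which $\widetilde\Pi_N(\|w-w^\star\|>r_{n,E})\to1$ in probability, for every $M>0$.
\end{enumerate}
\end{thm}

\section{Discussion}

We have obtained posterior contraction from a single pointwise bound on the expected posterior density. The simplification comes from letting the lower bound on the normalizing constant depend on the point at which the density is evaluated. Curvature is then needed in only one direction at a time, so the sample Gram matrix may even be singular.

The proof of Theorem~\ref{thm:rate} uses neither equal sample sizes nor Gaussian covariates: independence and Assumption~\ref{ass:unif} suffice. This supports GR's view that normality of the covariates is a convenience. Nothing is required of the prior away from the truth, which is useful because scale mixtures of ridge priors can have unbounded densities.

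Our results do not cover the empirical Bayes implementation in GR, which plugs in sample covariances and uses a partly improper, data-dependent prior. Nor do they treat unknown nuisances when $E$ grows. Both would require a separate analysis.

\appendix
\section*{Supplement A: theorem proofs}

Throughout, $C$ denotes a finite constant that may change between occurrences.

\subsection*{Proof of Theorem \ref{thm:rate}}

Choose $\varepsilon>0$ with $\lambda:=(1-\varepsilon)/2>\kappa$, and then $\rho\in(0,r_0]$ with $m\rho^2\le8\sigma^4\varepsilon c_0$. Write $\bar u$ for the radial projection of $u$ onto the ball $\{\|u\|\le\rho\}$, and set $T=\sum_i\|\phi_i\|^2$. The intercept ensures that $\|\phi_i\|\ge1$, so $T\ge1$ and $\E\|\phi_i\|^4\le m$.

\medskip\noindent\emph{The normalizing constant.}
By \eqref{eq:L}, $L(a+h)L(a-h)=L(a)^2e^{-2q(h)}$ for all $a$ and $h$. The inequality of arithmetic and geometric means gives
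\[
\tfrac12\{L(a+h)+L(a-h)\}\ge L(a)\,e^{-q(h)} .
\]
Let $\|a\|\le\rho/2$ and integrate over the ball $\|h\|\le\rho/(2\sqrt T)$. Its volume is a constant times $T^{-d/2}$, and on it $g(a\pm h)\ge P_{\min}$ and $q(h)\le T\|h\|^2/(2\sigma^2)\le\rho^2/(8\sigma^2)$. Therefore
\begin{equation}\label{eq:Z}
\frac1Z\le\frac{C\,T^{d/2}}{L(a)}\qquad\text{for every }\|a\|\le\rho/2 .
\end{equation}

\medskip\noindent\emph{The midpoint.}
Fix $u$ and take $a=\bar u/2$, so that $a=tu$ with $0<t\le1/2$. Given $X$, the variable $s^\top u$ is $\mathcal N(0,2q(u))$. Hence
\[
\E\Bigl[\frac{L(u)}{L(tu)}\Bigm|X\Bigr]
=e^{(1-t)^2q(u)-(1-t^2)q(u)}
=e^{-2t(1-t)q(u)}
\le e^{-2t^2q(u)}=e^{-q(\bar u)/2}.
\]
Together with \eqref{eq:Z} and the Cauchy--Schwarz inequality, this yields
\[
\E\,\frac{L(u)}Z\le C\,\bigl(\E T^d\bigr)^{1/2}\bigl(\E e^{-q(\bar u)}\bigr)^{1/2}.
\]
By convexity, $\E T^d\le mN^d$. Any variable $W\ge0$ with finite second moment satisfies $\E e^{-W}\le1-\E W+\tfrac12\E W^2\le\exp(-\E W+\tfrac12\E W^2)$. Applying this to the $N$ independent summands of $q(\bar u)$,
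\begin{equation}\label{eq:lap}
\E e^{-q(\bar u)}
\le\exp\Bigl\{-\cin N\|\bar u\|^2+\frac{mN\|\bar u\|^4}{8\sigma^4}\Bigr\}
\le e^{-(1-\varepsilon)\cin N\|\bar u\|^2}.
\end{equation}
The expected posterior density at $u$ is thus at most $CN^{d/2}e^{-\lambda\cin N\|\bar u\|^2}g(u)$.

\medskip\noindent\emph{Integration.}
Put $b=(\lambda-\kappa)c_0$. If $r\le\rho$ and $\|u\|>r$, then $\|\bar u\|\ge r$. Moreover, $g$ is at most $P_{\max}$ inside the ball of radius $\rho$ and has mass at most one outside it. So
\begin{equation}\label{eq:int}
\begin{aligned}
N^{d/2}\int_{\|u\|>r}e^{-\lambda\cin N\|\bar u\|^2}g(u)\,du
&\le e^{-\kappa\cin Nr^2}\,N^{d/2}\int e^{-bN\|\bar u\|^2}g(u)\,du\\
&\le e^{-\kappa\cin Nr^2}\Bigl\{P_{\max}(\pi/b)^{d/2}+N^{d/2}e^{-bN\rho^2}\Bigr\}.
\end{aligned}
\end{equation}
The term in braces is bounded in $N$, and Fubini's theorem gives \eqref{eq:mean}.

When $r_{n,E}\le\rho$, \eqref{eq:tail} follows from Markov's inequality with $\kappa=2c_2$. The finitely many remaining values of $N$ are covered by enlarging $c_1$, since $\cin\le S_{11}/(2\sigma^2)=1/(2\sigma^2)$. \hfill$\square$

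\subsection*{Proof of the Remark}

This time choose $\kappa$ and $\varepsilon\in(0,1)$ with $c_2<\kappa<\lambda:=(1-\varepsilon)^2$, and take $\rho$ as before. Let $\chi$ be the length of the projection of $(\xi_i)_i$ onto the subspace $\{(\phi_i^\top u)_i:u\in\R^d\}$, so that $\E\chi^2\le d$. Then $s^\top u\le\chi\sqrt{2q(u)}\le\chi^2/(2\varepsilon)+\varepsilon q(u)$. Using \eqref{eq:Z} with $a=0$, and $q(u)\ge q(\bar u)$,
\[
\Pi_N(\|u\|>r)\le C\,(T/N)^{d/2}e^{\chi^2/(2\varepsilon)}\;\times\;N^{d/2}\int_{\|u\|>r}e^{-(1-\varepsilon)q(\bar u)}g(u)\,du .
\]
The first factor is $O_\PP(1)$. By Jensen's inequality, \eqref{eq:lap} and \eqref{eq:int}, the second has expectation at most $Ce^{-\kappa\cin Nr^2}$ for $r\le\rho$. At $r=r_{n,E}$ the product is $O_\PP(N^{-\kappa\cin M^2})=o_\PP(N^{-c_2\cin M^2})$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:bvm}}

The posterior density of $h=\sqrt N u$, divided by the density of $\mathcal N(I^{-1}\Delta_N,I^{-1})$, is proportional to
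\[
g(h/\sqrt N)\exp\{\tfrac12h^\top Ih-q(h)/N\}.
\]
By continuity of $g$ and the law of large numbers for the finitely many coefficients of $q/N$, this converges in probability to $g(0)>0$, uniformly on each ball $\|h\|\le R$. The two laws conditioned on that ball therefore merge in total variation. Conditioning moves each law by at most its mass outside the ball. For the posterior, this mass has expectation at most $Ce^{-\kappa\cin R^2}$ for large $N$, by \eqref{eq:mean}. For the normal law it has expectation at most $C/R^2$, because $\E\|\Delta_N\|^2=\operatorname{tr}I$. Let $n\to\infty$ and then $R\to\infty$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:lower}}

Write $r=r_{n,E}$ and let $A$ be the event in the statement. Take an eigenvector $v$ of $S$ for its smallest eigenvalue, with $\|v\|=2r$, so that $\E q(v)=4\cin Nr^2$. Let $\PP_v$ be the law of the data under $w^\star+v$. It has density $L(v)$ with respect to $\PP$ and leaves the law of $X$ unchanged.

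For large $n$, Assumption~\ref{ass:prior} holds at $w^\star+v$ with radius $r_0/2$ and the same $P_{\min},P_{\max}$. Hence \eqref{eq:mean} applies there with constants independent of $n$, and $\Pi_N(\|u-v\|\le r)\to1$ in $\PP_v$-probability. That ball meets $\{\|u\|\le r\}$ in a single point, so $\PP_v(A)\to1$.

By Markov's inequality, $F=\{q(v)\le16\cin Nr^2\}$ has $\PP_v(F)\ge3/4$. Since $\E[L(v)^2\mid X]=e^{2q(v)}$, the Cauchy--Schwarz inequality gives, for large $n$,
\[
\tfrac14\le\PP_v(A\cap F)^2\le\PP(A)\,\E\bigl[L(v)^21_F\bigr]\le\PP(A)\,e^{32\cin Nr^2}.
\]
Substituting $Nr^2=M^2\log N$ completes the proof. \hfill$\square$

\section*{Supplement B: integrating the nuisances}

\subsection*{Proof of Theorem \ref{thm:nuis}}

Here we follow the classical Laplace argument for exponential families. Constants may depend on the environments, the true parameter and the prior. Let $k=\dim\theta$ and $\delta=\min(\|\theta-\theta^\star\|,1)$.

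Stacking one observation from each environment turns the data into $n$ independent copies of a nondegenerate Gaussian vector. Such laws form a minimal exponential family with open natural parameter space. Let $\eta=\eta(\theta)$ be the natural parameter minus its true value, and let $V$ be the centred sample mean of the sufficient statistic. The likelihood ratio satisfies
\[
\log L(\theta)=n\{\eta^\top V-\Lambda(\eta)\},
\]
where $\Lambda$ is the cumulant generating function of the centred statistic. It is convex and comparable to $\|\eta\|^2$ near $0$. Consequently $\Lambda(\eta)\ge c\|\eta\|\min(\|\eta\|,1)$ everywhere, and Chernoff's bound in each coordinate gives $\PP(\|V\|>x)\le Ce^{-cnx^2}$ for $0\le x\le1$.

The map $\theta\mapsto\eta$ is smooth, so $\|\eta\|\le C\delta$ for small $\delta$. Conversely, whenever $\eta$ is close to $0$, we can recover $\theta$ from it by a smooth map. Indeed, the Gaussian law determines $\mu_e$, $\Sigma_e$, the slope $\gamma+K$, the residual variances and the response means $\alpha+\gamma^\top\mu_e$. The last determine $(\alpha,\gamma)$ by least squares, provided the vectors $(1,\mu_e)$ span $\R^{p+1}$. They do so at the truth, hence nearby: if $(a,v)\ne0$ were orthogonal to all of them, then $u=(a,v,-v)$ would violate Assumption~\ref{ass:truth}. Thus $\|\eta\|\ge c\delta$ for every $\theta$, and so $\Lambda(\eta)\ge c\delta\|\eta\|$. For some $\varepsilon\in(0,1)$ we obtain
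\begin{align}
\log L(\theta)&\le-cn\delta^2 &&\text{if }\|V\|\le\varepsilon\delta,\label{eq:up}\\
\log L(\theta)&\ge-Cn(\delta\|V\|+\delta^2) &&\text{if }\delta\le\varepsilon.\label{eq:down}
\end{align}
Shrink $\varepsilon$ so that the prior in (i) is bounded above and away from zero on $\{\delta\le\varepsilon\}$.

\medskip\noindent(i) The event $\|V\|\le\varepsilon r$ fails with probability at most $Ce^{-cnr^2}$. On this event, applying \eqref{eq:down} over $\{\delta\le\varepsilon/\sqrt n\}$ bounds the normalizing constant below by $cn^{-k/2}e^{-C\sqrt n\,r}$. By \eqref{eq:up} and the computation in \eqref{eq:int}, the prior integral of $L$ over $\{\|\theta-\theta^\star\|>r\}$ is at most $Cn^{-k/2}e^{-cnr^2/2}$. The claim follows because $C\sqrt n\,r\le cnr^2/4+C^2/c$ and $E$ is fixed.

\medskip\noindent(ii) Treat every $\vartheta_e$ as unknown, with its own noise variance, and start from independent, continuous, positive prior densities for $w,\vartheta_1,\dots,\vartheta_E$. Given $w$, keep the prior of $\vartheta_1$ with probability $e^{-1/\|u\|}$ (with probability one if $u=0$). Otherwise, draw $\vartheta_1$ from a fixed density supported on $\{\|\vartheta_1-\vartheta_1^\star\|>1\}$. This mixture satisfies GR's Assumption 2.

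Put $t=n^{-1/3}$. With probability tending to one, $\|V\|\le t$. The set $\{\delta\le t,\ \|u\|\ge t/2\}$ has prior mass at least $ct^ke^{-2/t}$, so by \eqref{eq:down} the normalizing constant is then at least $e^{-Cn^{1/3}}$. Now consider the prior integral of $L$ over $\{\|u\|\le r_{n,E}\}$. The first mixture component contributes at most $e^{-1/r_{n,E}}$ in expectation, because $\E L(\theta)=1$. The second contributes at most $e^{-cn}$ when $\|V\|\le\varepsilon$, by \eqref{eq:up}. Both $1/r_{n,E}$ and $n$ grow faster than $n^{1/3}$, so $\widetilde\Pi_N(\|u\|\le r_{n,E})\to0$ in probability. \hfill$\square$

\end{document}
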